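\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{them}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{props}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rk}{Remark}
\newcommand{\K}{\mathbb{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\oo}{\mathbf{o}}
\newcommand{\vl}{\underline{v}}
\newcommand{\vu}{\overline{v}}
\begin{document}

\begin{center}
{\bf\Large On sharp uniqueness classes for the Bellman equation with the CES
aggregator and unbounded utilities}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}
We consider Markov decision processes on Borel spaces whose recursive utility
combines the \emph{CES} aggregator with exponent $p<1$, $p\ne0$, and the
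risk-averse entropic certainty equivalent. Ja\'skiewicz and Nowak proved that
the Bellman equation has a unique solution when the per-period utility lies
between two positive constants. Here the utility is non-negative, and it may
vanish or be unbounded. For $p<0$ we need no growth or continuity condition:
there is a greatest solution $v^*$, and no other solution dominates a positive
multiple of $\min\{v^*,1\}$. For $0<p<1$ we assume that the utility is bounded
by a weight $\omega$, and that $\omega$ and $e^{g(\omega)}$ satisfy drift
conditions, where $g$ is non-decreasing. The solution of order $\omega$ is
unique in all such models if and only if $\int_1^\infty g(x)x^{-2}dx=\infty$.
For both signs of $p$, and with no growth condition, the utility $U$ of a
stationary policy is the only solution $v$ to the Koopmans equation with
$v^p\le C(1+U^p)$ for some $C$. No superlinear bound can replace this one.
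Adding the usual continuity-compactness conditions to the assumptions that
give uniqueness for the Bellman equation, we obtain an optimal stationary
policy.

\section{Introduction}

Recursive utility in the sense of Koopmans \cite{koop}, Kreps and Porteus
\cite{kp} and Epstein and Zin \cite{ez} lets one choose the attitude to risk
independently of the willingness to substitute over time. The price is that
lifetime utility is given only implicitly, by a non-linear equation that may
have many solutions. Before the equation is used for optimisation, one has to
know how to recognise the right one.

We first describe the equation; the details are in Section \ref{model}. An
agent in state $s$ who takes an action $a\in A(s)$ receives the utility
$u(s,a)\ge0$, and the next state is drawn from $q(\cdot|s,a)$. Put
\begin{equation}\label{WM}
W(x,y):=\left[(1-\beta)x^p+\beta y^p\right]^{1/p},\qquad
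M(v)(s,a):=\frac1r\ln\int_S e^{rv(s')}q(ds'|s,a),
\end{equation}
where $0<\beta<1$, $p<1$, $p\ne0$ and $r<0$. The Bellman equation is
\begin{equation}\label{bell}
v(s)=\sup_{a\in A(s)}W\big(u(s,a),M(v)(s,a)\big),\qquad s\in S.
\end{equation}
Fixing a stationary policy in place of the supremum gives the Koopmans
equation. These preferences appear in Weil's study of precautionary saving
\cite{weil}. With an additive aggregator, $M$ leads to the criterion of Hansen
and Sargent \cite{hsar}.

Our starting point is the paper of Ja\'skiewicz and Nowak \cite{jn26}. Under
the assumption
\begin{equation}\label{bdd}
0<b_0\le u\le b_1<\infty
\end{equation}
they proved that both equations have unique solutions among the functions that
are bounded and bounded away from zero, and they deduced the existence of
optimal stationary policies under continuity-compactness conditions. For
$0<p<1$ they also replaced the lower bound by a uniform positivity condition
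on an iterate of the Bellman operator. Their argument, which builds on
\cite{mm19}, uses the ratio of the two bounds. A saving problem with
$u(s,a)=a$ and unbounded wealth violates both of them.

The closest result for unbounded utilities that we know of is due to
Montrucchio and Stanca \cite[Propositions 4, 6 and 12]{ms}. They treat a given
consumption process $C$, without control, and general concave certainty
equivalents. They obtain a unique and attracting solution among the processes
comparable to $C$, provided that $M(C)/C$ is uniformly above $\beta^{-1/p}$
when $p<0$, and uniformly inside $(0,\beta^{-1/p})$ when $p>0$. Earlier work
on the Koopmans equation includes \cite{mm10} and the results of Christensen
\cite{chris} under thin-tail conditions. Dynamic programs with the entropic
operator and unbounded utilities are studied in \cite{bj,mst,msw}, but the
aggregator there is additive. Power certainty equivalents are treated in
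\cite{jn24,rs}. For general aggregators, Bloise, Le Van and Vailakis
\cite{bvv} trace multiple values back to multiple solutions of the Koopmans
equation, and argue in favour of the greatest fixed point.

In this paper we remove both bounds in (\ref{bdd}). The results are as
follows.
\begin{itemize}
\item Let $p<0$. For every Borel $u\ge0$, equation (\ref{bell}) has a greatest
solution $v^*$, and it is the only solution with $v\ge c\min\{v^*,1\}$ for
some $c>0$ (Theorem \ref{neg}).
\item Let $0<p<1$ and $u\le\omega$, and suppose that $\omega$ and
$e^{g(\omega)}$ satisfy the drift conditions (G) of Section \ref{bellman}. If
$\int_1^\infty g(x)x^{-2}dx=\infty$, then there is exactly one solution of
order $\omega$ (Theorem \ref{pos}). For every non-decreasing $g$ with a finite
integral, some such model has a continuum of them (Theorem \ref{sharp1}). In
particular, the classical weight condition of Wessels \cite{wes} does not
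give uniqueness.
\item For both signs of $p$ and every Borel $u\ge0$, the utility $U(f)$ of a
stationary policy $f$ is the only solution to the Koopmans equation with
$v^p\le C(1+U(f)^p)$ for some $C$, and it attracts all functions with this
property (Theorem \ref{koopthm}). This class and the one in Theorem \ref{neg}
cannot be enlarged by a superlinear bound (Theorem \ref{sharp2}).
\item In the setting of Theorem \ref{neg} or Theorem \ref{pos}, and under
continuity-compactness conditions, an optimal stationary policy exists and
value iteration converges (Theorem \ref{opt}).
\end{itemize}
For Markov models with the entropic operator, the class in Theorem
\ref{koopthm} contains the cone used in \cite{ms}, and no condition on
$M(C)/C$ is needed.

Theorem \ref{neg} has a counterpart for additive non-negative costs. Yu and
Bertsekas \cite[Theorem 5.1]{yb}, following Whittle \cite{whi}, showed that
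value iteration converges from any function between the optimal cost and a
multiple of it. For deterministic transitions, the substitution $v\mapsto v^p$
turns our model with $p<0$ into such a problem. For random transitions it does
not. Our proof reflects a hypothetical second solution across $v^*$ and
obtains a subsolution that exceeds $v^*$ somewhere, which is impossible. For
$p>0$ we use exponential tilting to select a single path of states along which
two value iterations stay far apart, and we show that such a path is too
unlikely to matter.

Section \ref{prel} recalls the tools we quote and Section \ref{model} defines
the model. The main theorems are stated in Section \ref{bellman} and proved in
the Appendix (Section \ref{app}). Section \ref{saving} applies them to a
saving problem, Section \ref{comm} contains the counterexamples, and Section
\ref{concl} concludes.

\section{Preliminaries}\label{prel}

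Let $S$ be a Borel space. We write $\F$ for the set of universally measurable
functions $v:S\to[0,\infty]$. The subset $\A\subset\F$ consists of the upper
semianalytic functions, those for which every set $\{v>t\}$ is analytic. The
class $\A$ is closed under monotone limits. Upper semianalyticity is preserved
by integration against a Borel transition probability, and by taking the
supremum over the sections of a Borel set. Such integration also preserves
universal measurability. See Lemma 7.30 and Propositions 7.46--7.48 in
\cite{bs}.

The first lemma collects standard facts; see \cite{bp}, \cite[Appendix D]{hl}
and \cite[Proposition 10.1]{schal}.

\begin{lema}\label{sel}
Let $A$ be a Borel space and let $\K\subset S\times A$ be a Borel set with
non-empty compact sections $A(s)$. Let $h:\K\to[0,1]$ be Borel, with
$h(s,\cdot)$ upper semicontinuous for each $s$, and put
$h^*(s):=\max_{a\in A(s)}h(s,a)$.\\
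(a) The function $h^*$ is Borel, and the maximum is attained by a Borel
selector.\\
(b) If $h$ and $s\mapsto A(s)$ are upper semicontinuous (continuous), then so
is $h^*$.\\
(c) If functions $h_n$ of the above kind decrease to $h$, then $h_n^*$
decreases to $h^*$.
\end{lema}

The second lemma is a theorem of Moschovakis \cite[Theorem 7C.8]{mos}, written
for complements. Inductive definability was applied to gambling problems in
\cite{dmps}. We need the lemma only for models without compactness
assumptions.

\begin{lema}\label{mosch}
Let $Z$ be a Polish space and let $\Gamma$ be a monotone map of the family of
all subsets of $Z$ into itself. Suppose that $\{(y,z):z\in\Gamma(E_y)\}$ is
analytic whenever $Y$ is Polish and $E\subset Y\times Z$ is analytic, where
$E_y$ is the $y$-section of $E$. Then the greatest fixed point of $\Gamma$,
namely $\bigcup\{E\subset Z:E\subset\Gamma(E)\}$, is analytic.
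\end{lema}

\section{The model and recursive utility}\label{model}

The data of the model are:
\begin{itemize}
\item[(i)] Borel spaces $S$ and $A$ of states and actions;
\item[(ii)] a Borel set $\K\subset S\times A$ with non-empty sections $A(s)$;
\item[(iii)] a Borel transition probability $q$ from $\K$ to $S$;
\item[(iv)] a Borel function $u:\K\to[0,\infty)$;
\item[(v)] numbers $\beta\in(0,1)$, $r<0$ and $p<1$ with $p\ne0$.
\end{itemize}
We put $\widehat u(s):=\sup_{a\in A(s)}u(s,a)$. In (\ref{WM}) we use
$e^{-\infty}=0$ and, for $p<0$, the conventions $0^p=\infty$ and $\infty^p=0$.
Then $W$ is continuous, non-decreasing and positively homogeneous on
$[0,\infty]^2$. For $v\in\F$ let
$$H(s,a,v):=W\big(u(s,a),M(v)(s,a)\big),\qquad
\T v(s):=\sup_{a\in A(s)}H(s,a,v).$$
Let $\Phi$ be the set of Borel maps $f$ with $f(s)\in A(s)$ for all $s$, and
put $\T_fv(s):=H(s,f(s),v)$.

A policy $\pi=(\pi_n)$ is a sequence of Borel maps that assign feasible
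actions to histories. Each $f\in\Phi$ is identified with a stationary policy.
Let $\pi[s]$ be the continuation of $\pi$ after the first state $s$ and the
action $\pi_1(s)$. Let $\oo$ be the constant function with $\oo^p=0$, so that
$\oo=0$ for $p>0$ and $\oo=\infty$ for $p<0$. Define
$$U_0(\pi):=\oo,\qquad U_{n+1}(\pi)(s):=H\big(s,\pi_1(s),U_n(\pi[s])\big).$$
By induction these functions are Borel, jointly with the preceding history.
They are non-decreasing in $n$ for $p>0$ and non-increasing for $p<0$. The
\emph{recursive utility} is $U(\pi):=\lim_nU_n(\pi)$, which agrees with the
definition in \cite{jn26}. For $f\in\Phi$ we have $U_n(f)=\T_f^n\oo$. By
dominated convergence, $U(f)$ solves the \emph{Koopmans equation}
\begin{equation}\label{koop}
v=\T_fv.
\end{equation}
A policy $\pi^*$ is \emph{optimal} if $U(\pi^*)\ge U(\pi)$ for all $\pi$.

\begin{rk}\label{units}
Multiplying $u$ and $v$ by $|r|$ turns the model into one with $r=-1$. All our
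statements are invariant under this change of units, if the weight $\omega$
below is also multiplied by $|r|$ and $g$ is replaced by $g(\cdot/|r|)$. In
all proofs we therefore take $r=-1$.
\end{rk}

\section{The Bellman equation}\label{bellman}

\subsection{Existence and uniqueness}

\begin{defn}
A function $v\in\F$ is a \emph{solution} to the Bellman equation if $v=\T v$,
a \emph{subsolution} if $v\le\T v$, and a \emph{supersolution} if $v\ge\T v$.
For $w\in\F$ we put
$$\D(w):=\{v\in\F:\ v^p\le C(1+w^p)\text{ for some constant }C<\infty\}.$$
\end{defn}

For $p<0$, the class $\D(w)$ consists of the functions with
$v\ge c\min\{w,1\}$ for some $c>0$. For $p>0$, it consists of those with
$v\le C\max\{w,1\}$ for some $C$.

Our first theorem assumes nothing beyond (i)--(v) and the sign of $p$. It is
proved in Appendix B.

\begin{them}\label{neg}
Let $p<0$.\\
(a) There is a solution $v^*\in\A$ that dominates every subsolution.\\
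(b) The function $v^*$ is the only solution in $\D(v^*)$.\\
(c) If $v_0\in\A\cap\D(v^*)$, then $\liminf_n\T^nv_0\ge v^*$. If also
$v_0\le v^*$, then $\T^nv_0\to v^*$ pointwise.
\end{them}

The function $v^*$ may vanish in some or all states. The next statement is
phrased in terms of the data.

\begin{cor}\label{cneg}
Let $p<0$.\\
(a) No solution other than $v^*$ satisfies $v\ge c\min\{\widehat u,1\}$ for
some $c>0$. If some subsolution satisfies such a bound, then so does $v^*$.\\
(b) If $\inf\widehat u>0$, then exactly one solution is bounded away from
zero.
\end{cor}

\begin{proof}
Since $v^*\le(1-\beta)^{1/p}\,\widehat u$, the functions in (a) belong to
$\D(v^*)$. If $0<b\le\inf\widehat u$ and $b$ is finite, then
$\T b=W(\widehat u,b)\ge b$, so $v^*\ge b$. Now apply Theorem \ref{neg}.
\end{proof}

For $p>0$ the value can be infinite, and we impose a growth condition.
\begin{itemize}
\item[(G)] There are a Borel function $\omega:S\to(0,\infty)$ with
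$\inf\omega>0$, a non-decreasing function $g:[0,\infty)\to[0,\infty)$, and
constants $b\ge0$ and $\alpha\ge1$ with $\beta\alpha^p<1$, such that for all
$(s,a)\in\K$
$$u(s,a)\le\omega(s),\qquad M(\omega)(s,a)\le\alpha\omega(s),$$
$$\ln\int_Se^{g(\omega(s'))}q(ds'|s,a)\le\alpha g(\omega(s))+b.$$
\item[(I)] $\displaystyle\int_1^\infty g(x)x^{-2}dx=\infty$.
\end{itemize}
By Jensen's inequality, the bound on $M(\omega)$ follows from the usual
condition $\int\omega\,dq\le\alpha\omega$. Condition (I) holds for
$g(x)=\varepsilon x$ and for $g(x)=\varepsilon x/\ln(e^2+x)$, where
$\varepsilon>0$. It fails for $g(x)=x^\theta$ with $0<\theta<1$. Let
$\F_\omega$ be the set of all $v\in\F$ with $v\le C\omega$ for some $C$. The
following theorem is proved in Appendix C.

\begin{them}\label{pos}
Let $0<p<1$ and assume (G) and (I). Then $v^*:=\lim_n\T^n0$ belongs to $\A$
and is the only solution in $\F_\omega$. For every $v_0\in\A\cap\F_\omega$ we
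have $\T^nv_0\to v^*$ uniformly on each set $\{\omega\le L\}$.
\end{them}

\begin{cor}\label{cpos}
Let $0<p<1$ and let $u\ge0$ be bounded. Then there is exactly one bounded
solution $v^*$. For every bounded $v_0\in\A$, in the supremum norm,
$$\|(\T^nv_0)^p-(v^*)^p\|\le\beta^n\|v_0^p-(v^*)^p\|.$$
\end{cor}

\begin{proof}
Apply Theorem \ref{pos} with a constant $\omega$, $\alpha=1$, $b=0$ and
$g(x)=x$. The estimate follows from Lemma \ref{contr} in Appendix A.
\end{proof}

Thus the positivity condition (A) of \cite[Proposition 1]{jn26} can be
dropped. The substitution $v\mapsto v^p$ is used in \cite{jn24,jn26} for power
and risk-neutral certainty equivalents. Corollary \ref{cpos} shows that, for
$0<p<1$, it gives a contraction in the entropic case too. Corollaries
\ref{cneg}(b) and \ref{cpos} together contain Theorems 1 and 2 of \cite{jn26}.

\subsection{The Koopmans equation and optimal policies}

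For a fixed policy, no growth condition is needed for either sign of $p$. The
proofs for this subsection are in Appendix D.

\begin{them}\label{koopthm}
Let $f\in\Phi$. Then $\T_f^nv_0\to U(f)$ pointwise for every $v_0\in\D(U(f))$.
In particular, $U(f)$ is the only solution to (\ref{koop}) in $\D(U(f))$.
\end{them}

Put $u_f(s):=u(s,f(s))$. We have $U(f)^p\ge(1-\beta)u_f^p$, so
$\D(u_f)\subset\D(U(f))$. Hence the theorem applies to every function
comparable to $u_f$ and to every positive constant. In particular, any
positive finite constant can serve as the terminal value in the definition of
$U(f)$.

We use the following sets of conditions. In each of them all the sets $A(s)$
are compact.
\begin{itemize}
\item[(U)] The correspondence $s\mapsto A(s)$ and the function $u$ are upper
semicontinuous, and $\int h\,dq$ is continuous on $\K$ for every bounded
continuous $h$.
\item[(C)] Condition (U) holds, and $s\mapsto A(s)$ and $u$ are continuous.
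\item[(S)] For each $s$, the function $u(s,\cdot)$ is upper semicontinuous,
and $a\mapsto\int h(s')q(ds'|s,a)$ is continuous for every bounded Borel $h$.
\end{itemize}

\begin{them}\label{opt}
Assume (U) or (S). If $p>0$, assume also (G) and (I), with $\omega$ upper
semicontinuous in case (U). Let $v^*$ be the solution from Theorem \ref{neg}
or Theorem \ref{pos}.\\
(a) The function $v^*$ is upper semicontinuous under (U) and Borel under (S).
If $p<0$, then $\T^nv_0\to v^*$ pointwise for all $v_0\in\A\cap\D(v^*)$.\\
(b) There is $f^*\in\Phi$ with $\T_{f^*}v^*=v^*$. Every such $f^*$ is optimal,
and $U(f^*)=v^*$.\\
(c) Suppose that (C) holds. If $p<0$, suppose also that
$v^*\ge c\min\{\widehat u,1\}$ for some $c>0$. Then $v^*$ is continuous.
\end{them}

\section{Application to a saving problem}\label{saving}

Let $S=[0,\infty)$, $A(s)=[0,s]$ and $u(s,a)=a$. Wealth evolves by
$$s_{n+1}=R(s_n-a_n)+\xi_{n+1},$$
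where $R>0$ and the incomes $\xi_n$ are independent copies of a finite random
variable $\xi\ge0$. These are the preferences of \cite{weil}, with borrowing
ruled out. Condition (C) holds, while both bounds in (\ref{bdd}) fail.

\begin{props}
(a) Let $p<0$ and $\xi>0$ almost surely. Then exactly one solution satisfies
$v(s)\ge c\min\{s,1\}$ for some $c>0$.\\
(b) Let $0<p<1$ and $\beta R^p<1$. Suppose that $\mathbb Ee^{g(\xi)}<\infty$
for a concave non-decreasing $g\ge0$ that satisfies (I). Then exactly one
solution satisfies $v(s)\le C(1+s)$ for some $C$.\\
In both cases this solution is continuous and is the utility of an optimal
stationary policy.
\end{props}

\begin{proof}
(a) Choose $\theta\in(0,1)$ with $\beta\theta^p<1$, and then $\varepsilon>0$
with $\mathbb P(\xi\ge\varepsilon)>\theta$. Let
$\ell(s):=\eta\min\{s,\varepsilon\}$. As $\eta\downarrow0$, the ratio
$M(\ell)(s,s)/\eta$, which does not depend on $s$, tends to
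$\mathbb E\min\{\xi,\varepsilon\}>\theta\varepsilon$. So, for small $\eta$ and
all $s>0$,
$$H(s,s,\ell)^p\le(1-\beta)s^p+\beta(\theta\eta\varepsilon)^p
\le\big[(1-\beta)\eta^{-p}+\beta\theta^p\big]\ell(s)^p\le\ell(s)^p.$$
Thus $\ell$ is a subsolution, and Corollary \ref{cneg}(a) applies.

(b) Choose $\alpha>\max\{1,R\}$ with $\beta\alpha^p<1$, and let
$\omega(s):=s+D$. For large $D$,
$$M(\omega)(s,a)\le Rs+D-\ln\mathbb Ee^{-\xi}\le\alpha\omega(s).$$
By concavity,
$g(\omega(s'))\le g(\alpha\omega(s)+\xi)\le\alpha g(\omega(s))+g(\xi)$. Hence
(G) holds and Theorem \ref{pos} applies.

The last assertion follows from Theorem \ref{opt}.
\end{proof}

Part (a) places no restriction on $R$ or on the moments of income.

\section{Comments on the assumptions}\label{comm}

We first show that (I) cannot be weakened.

\begin{them}\label{sharp1}
Let $0<p<1$, $\alpha>1$ and $\beta\alpha^p<1$. Let $g\ge0$ be non-decreasing
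with $\int_1^\infty g(x)x^{-2}dx<\infty$. There is a model with countably many
states, two actions and $\inf u>0$, satisfying (G) and even
$\int\omega\,dq\le\alpha\omega$, in which:\\
(a) every solution dominates a positive multiple of $\omega$, and $\F_\omega$
contains a continuum of solutions;\\
(b) some solution $v\in\F_\omega$ and some non-optimal $f\in\Phi$ satisfy
$\T_fv=v$.
\end{them}

\begin{proof}
Put $\delta:=\beta^{1/p}\in(0,1)$. The states are $n$ and $n^\circ$ for
$n=0,1,\dots$, and $\omega(n)=\omega(n^\circ):=2\delta^{-n-1}$. The state
$n^\circ$ is absorbing and gives the utility $\omega(n^\circ)$ under both
actions. In state $n$, action $0$ gives the utility $\delta^{-n}$ and keeps
the state unchanged. Action $1$ gives the utility $1$ and leads to $n+1$ with
probability
$$\lambda_n:=\lambda e^{-g(\omega(n+1))},$$
and to $n^\circ$ otherwise. Here $\lambda\in(0,1)$ satisfies
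$1+\lambda/\delta\le\alpha$. Then $\int\omega\,dq\le\alpha\omega$ and
$\int e^{g(\omega)}dq\le2e^{g(\omega)}$, so (G) holds.

The finiteness of the integral gives $\sum_n\delta^ng(2\delta^{-n})<\infty$.
Therefore
$$\sigma_n:=\sum_{k\ge n}\delta^{k+1}\ln(1/\lambda_k)$$
is finite and tends to zero. For $c\in[0,2]$ define
$$\vl_c(n):=c\delta^{-n},\qquad
\vu_c(n):=\delta^{-n}\big[(c+\sigma_n)^p+\beta^n\big]^{1/p},\qquad
\vl_c(n^\circ)=\vu_c(n^\circ):=\omega(n^\circ).$$
Both functions satisfy the Bellman equation at $n^\circ$. Since
$M(\vl_c)(n,1)\ge c\delta^{-n-1}$ and $W(x,y)\ge\delta y$, the function
$\vl_c$ is a subsolution. The map $x\mapsto(x^p+\beta^{n+1})^{1/p}$ has
derivative at least $1$, so
$$M(\vu_c)(n,1)\le\vu_c(n+1)+\ln(1/\lambda_n)
\le\delta^{-n-1}\big[(c+\sigma_n)^p+\beta^{n+1}\big]^{1/p}.$$
It follows that
\begin{equation}\label{act1}
H(n,1,\vu_c)^p\le1+\beta^{-n}(c+\sigma_n)^p=\vu_c(n)^p.
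\end{equation}
For $c\ge1$ we also have $H(n,0,\vu_c)=W(\delta^{-n},\vu_c(n))\le\vu_c(n)$, so
$\vu_c$ is a supersolution. Hence, for $c\in[1,2]$, the increasing limit
$v_c:=\lim_k\T^k\vl_c$ is a solution between $\vl_c$ and $\vu_c$. It belongs
to $\F_\omega$, and $\delta^nv_c(n)\to c$. Every solution $v$ satisfies
$v(n)\ge W(\delta^{-n},v(n))$, whence $v(n)\ge\delta^{-n}$. In the same way
$v(n^\circ)\ge\omega(n^\circ)$. This proves (a).

Let $f\equiv1$ and $c\in(1,2]$. Since $H(n,0,v_c)<v_c(n)$, we have
$\T_fv_c=v_c$. By (\ref{act1}), $\T_f\vu_0\le\vu_0$, and so
$U(f)(n)\le\vu_0(n)=o(\delta^{-n})$. Using action $0$ forever gives
$\delta^{-n}$. Thus $f$ is not optimal.
\end{proof}

In this model all the functions $v_c$ lie in $\D(v)$, where $v$ is the least
solution. So, for $p>0$, Theorem \ref{koopthm} does not extend to the Bellman
equation, whereas for $p<0$ it does, in the form of Theorem \ref{neg}.

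Next we show that the classes $\D(\cdot)$ cannot be enlarged by a superlinear
bound. The construction adds to $U(f)^p$ the familiar term $\beta^{-n}$;
compare \cite[Section 3.4]{ms}.

\begin{them}\label{sharp2}
Let $p<1$, $p\ne0$, and let $\chi:[1,\infty)\to[1,\infty)$ satisfy
$\chi(x)/x\to\infty$ as $x\to\infty$. There is a deterministic model with a
single policy $f$ and $0<U(f)<\infty$ that has a solution $v\ne U(f)$ with
$v^p\le C\chi(1+U(f)^p)$ for some $C$.
\end{them}

\begin{proof}
Let $\kappa(x):=\inf_{y\ge x}\chi(y)/y$. This function is positive,
non-decreasing and unbounded. The numbers
$\tau_n:=\beta^{n/2}+1/\kappa(\beta^{-n/2})$ decrease strictly to $0$. Take
$S=\{0,1,\dots\}$, let $n$ move to $n+1$, and define $u$ by
$(1-\beta)u(n)^p=\beta^{-n}(\tau_n-\tau_{n+1})$. Then
$U(f)(n)^p=\beta^{-n}\tau_n$, and $v(n)^p:=\beta^{-n}(\tau_n+1)$ defines
another solution. Since $\beta^{-n}\tau_n\ge\beta^{-n/2}$,
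$$\chi(1+\beta^{-n}\tau_n)\ge\kappa(\beta^{-n/2})\beta^{-n}\tau_n
\ge\beta^{-n}\ge v(n)^p/(1+\tau_0).\qedhere$$
\end{proof}

In a model with a single policy and $p<0$ we have $v^*=U(f)$, so this example
also applies to Theorem \ref{neg}(b).

\section{Concluding remarks}\label{concl}

The two signs of $p$ behave differently. For $p<0$, that is, for an elasticity
of intertemporal substitution below one, any spurious solution is arbitrarily
small relative to $\min\{v^*,1\}$ in some states, and the upper tails of the
model play no part. For $0<p<1$, vanishing utility is harmless but the upper
tails matter. A spurious solution must grow like $\beta^{-n/p}$ along some
path of states. Condition (I) says that the discounted sum of the negative
log-probabilities along such a path is infinite.

Our proofs use the exponential form of $M$, and we make no claim for other
certainty equivalents, for $r>0$ or for $p=0$. For $p<0$, we have proved
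convergence of value iteration from above $v^*$ only under (U) or (S).

\section{Appendix}\label{app}

Appendix A gives elementary properties of $M$ and $\T$. Appendices B and C
treat $p<0$ and $p>0$, respectively, and Appendix D deals with policies.
Throughout, $r=-1$ and
$$\phi(x):=1-e^{-x},\qquad x\in[0,\infty].$$
When $(s,a)$ is fixed, we abbreviate $M(v)(s,a)$ to $Mv$, $H(s,a,v)$ to $Hv$,
and $q(\cdot|s,a)$ to $q$. Thus
\begin{equation}\label{lin}
\phi(Mv)=\int\phi(v)\,dq.
\end{equation}

\subsection{Appendix A}

The operator $M$ is monotone, and it is concave by H\"older's inequality.
Since $M0=0$, we get $M(cv)\ge cMv$ for $0<c\le1$ and $M(Cv)\le CMv$ for
$C\ge1$. By dominated convergence, $Hv_n\to Hv$ whenever $v_n\to v$ pointwise.
Hence $v_n\uparrow v$ implies $\T v_n\uparrow\T v$.

If $v\in\A$, then $M(v)$ is upper semianalytic on $\K$ by (\ref{lin}). The set
$\{H(\cdot,\cdot,v)>t\}$ is the union, over rational $y\ge0$, of the analytic
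sets $\{W(u,y)>t\}\cap\{M(v)\ge y\}$. Therefore $\T$ maps $\A$ into $\A$.

Let $\psi:[0,\infty]\to[0,\infty]$ be continuous and increasing, and put
$\psi^\phi:=\phi\circ\psi\circ\phi^{-1}$. By (\ref{lin}) and Jensen's
inequality,
\begin{equation}\label{jensen}
M(\psi(v))\ge\psi(Mv)\quad\text{if $\psi^\phi$ is convex on $[0,1]$},
\end{equation}
and the reverse inequality holds if $\psi^\phi$ is concave. Comparisons of
this type for quasi-arithmetic means are classical; see \cite{mm10} for their
use with recursive utilities. For smooth $\psi$ we have
$(\psi^\phi)'(\phi(x))=\psi'(x)e^{x-\psi(x)}$. So $(\psi^\phi)''(\phi(x))$ has
the sign of $\psi''/\psi'+1-\psi'$ at $x$. We apply this to
$$\psi_{c,D}(x):=c\,(x^p+D)^{1/p},\qquad c,D>0,$$
for which
\begin{equation}\label{curv}
\frac{\psi_{c,D}''}{\psi_{c,D}'}+1-\psi_{c,D}'
=-\frac{(1-p)D}{x(x^p+D)}+1-c\,(1+Dx^{-p})^{(1-p)/p}.
\end{equation}

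\begin{lema}\label{contr}
Let $0<p<1$, $v,w\in\F$ and $D\ge0$. If $v^p\le w^p+D$, then
$$(Mv)^p\le(Mw)^p+D\qquad\text{and}\qquad(\T v)^p\le(\T w)^p+\beta D.$$
The same holds for $\T_f$.
\end{lema}

\begin{proof}
We may assume $D>0$. For $c=1$ the expression (\ref{curv}) is negative, so
$\psi_{1,D}^\phi$ is concave. Hence
$Mv\le M(\psi_{1,D}(w))\le\psi_{1,D}(Mw)$. This is the first inequality, and
the others follow from the form of $W$.
\end{proof}

\subsection{Appendix B}

In this part $p<0$.

\begin{proof}[Proof of Theorem \ref{neg}(a)]
Give $S$ a Polish topology with the same Borel sets. Extend $\T$ to all
functions $S\to[0,\infty]$ by using the outer integral in (\ref{lin}). The
extension is monotone. For $E\subset Z:=S\times[0,\infty)$ put
$$v_E(s):=\sup\{t:(s,t)\in E\},\qquad
\Gamma(E):=\{(s,t)\in Z:t<\T v_E(s)\},$$
where $\sup\emptyset=0$. Then $\Gamma$ is monotone and
$v_{\Gamma(E)}=\T v_E$.

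Let $E\subset Y\times Z$ be analytic. Then $(y,s)\mapsto v_{E_y}(s)$ is upper
semianalytic. Apply the inclusion $\T\A\subset\A$ to the model on $Y\times S$
in which $y$ never changes. It shows that $(y,s)\mapsto\T v_{E_y}(s)$ is upper
semianalytic, so $\{(y,z):z\in\Gamma(E_y)\}$ is analytic. By Lemma
\ref{mosch}, the greatest fixed point $E^*$ of $\Gamma$ is analytic. Hence
$v^*:=v_{E^*}$ belongs to $\A$, and $v^*=\T v^*$.

If $w\le\T w$, then $E:=\{(s,t)\in Z:t<w(s)\}$ satisfies $v_E=w$ and
$E\subset\Gamma(E)$. Thus $E\subset E^*$ and $w\le v^*$.
\end{proof}

The rest of the proof has three steps. Lemma \ref{trunc} passes from
$\min\{v^*,1\}$ to $v^*$. Lemmas \ref{refl} and \ref{small} improve a bound
$v\ge cv^*$ in the states where $v^*$ is small. Lemma \ref{prop} carries the
improvement to all states.

\begin{lema}\label{trunc}
There are $c_0\in(0,1/2]$ and $X_0>2$ such that, for all $c\in(0,c_0]$,
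$X\in[X_0,\infty)$ and $w\in\F$,
$$\T\big(c\min\{w,X\}\big)\ge c\min\{\T w,X+1\}.$$
\end{lema}

\begin{proof}
Choose $c_0\in(0,1/2]$ and $X_0>2$ so that
\begin{equation}\label{c0}
c^{-p}+\beta\Big(\frac{X-2}{X+1}\Big)^p\le1
\qquad\text{for }c\le c_0,\ X\ge X_0.
\end{equation}
Fix $(s,a)$ and put $m:=\min\{Mw,X-2\}$. For all $x\in[0,\infty]$,
$$e^{-c(\min\{x,X\}-m)}\le1-c+ce^{m-x}.$$
For $x\le X$ this is the inequality $t^c\le1-c+ct$. For $x>X$ the left side is
at most $e^{-2c}\le1-c$. Put $x=w(s')$ and integrate. Since
$\int e^{m-w}dq\le1$, we obtain $M(c\min\{w,X\})\ge cm$.

It remains to show that $W(u,cm)\ge cy$, where $u=u(s,a)$ and
$y:=\min\{Hw,X+1\}$. We may assume $y>0$. If $m=Mw$, then
$W(u,cm)\ge cW(u,m)\ge cy$. Otherwise $m=X-2$. We have
$(1-\beta)u^p\le(Hw)^p\le y^p$ and $(X+1)^p\le y^p$, so (\ref{c0}) gives
$$W(u,cm)^p\le(cy)^p\Big[c^{-p}+\beta\Big(\frac{X-2}{X+1}\Big)^p\Big]
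\le(cy)^p.$$
Taking the supremum over $a$ completes the proof.
\end{proof}

\begin{lema}\label{refl}
Let $0<c<1$ and $\Delta:=\{(x,y)\in[0,\infty]^2:y\ge cx\}$. There is
$\theta\in(c,1)$ such that
$$\rho(x,y):=\phi^{-1}\Big(\phi(x)+\big[\theta\phi(x)-\phi(y)\big]_+\Big)$$
is well defined on $\Delta$, and
\begin{equation}\label{reflineq}
W\big(u,\rho(x,y)\big)\ge\rho\big(W(u,x),W(u,y)\big)
\qquad\text{for all }u\in[0,\infty),\ (x,y)\in\Delta.
\end{equation}
\end{lema}

\begin{proof}
Consider the two flows on $(0,\infty)$
$$F^1_t(x):=e^tx,\qquad F^2_t(x):=(x^p+t)^{1/p},\qquad t\ge0.$$
For $u>0$ we have $W(u,\cdot)=F^2_{t_2}\circ F^1_{t_1}$, where
$t_1=p^{-1}\ln\beta>0$ and $t_2=(1-\beta)u^p$. Each $F^i_t$ is increasing and
satisfies $F^i_t(cx)\ge cF^i_t(x)$, so it preserves the relation $y\ge cx$. In
the coordinate $z=\phi(x)$ the flows solve $\dot z=zh_i(z)$, where
$$h_1(\phi(x))=\frac{x}{e^x-1},\qquad
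h_2(\phi(x))=\frac{x^{-p}}{p}\cdot\frac{x}{e^x-1}.$$
As $z\downarrow0$, we have $-h_1'(z)\to1/2$ and $-h_2'(z)/z^{-p-1}\to1$. Hence
there are $\bar z\in(0,1/4)$ and $K\ge1$ such that, for $i=1,2$ and
$0<z\le\bar z$,
\begin{equation}\label{doub}
\mu_i(z):=\min_{[cz,2z]}(-h_i')>0\qquad\text{and}\qquad
\max_{[cz,2z]}(-h_i')\le K\mu_i(z).
\end{equation}
The ratio $\phi(cx)/\phi(x)$ is continuous on $(0,\infty]$. It exceeds $c$
there, because $\phi$ is strictly concave and the ratio equals $1$ at
infinity. So we can choose $\theta\in(c,1)$ with
\begin{equation}\label{theta}
\phi(cx)\ge\theta\phi(x)\ \text{ whenever }\phi(x)\ge\bar z,
\qquad 2K(\theta-c)\le c(1-\theta).
\end{equation}
On $\Delta$, the positive part in the definition of $\rho$ then vanishes
unless $\phi(x)<\bar z$, in which case it is at most $\phi(x)$. Thus $\rho$ is
well defined, $\rho(x,y)\ge x$, and $\rho(x,y)$ is finite for finite $x$. Note
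also that $(W(u,x),W(u,y))\in\Delta$ for $(x,y)\in\Delta$.

If $u=0$ or $y\ge x$, both sides of (\ref{reflineq}) equal $W(u,x)$. In the
remaining case $u>0$ and $0<y<x<\infty$. It then suffices to prove, for each
of the two flows $F=F^i$, that
\begin{equation}\label{flow}
F_t(\rho(x,y))\ge\rho(F_t(x),F_t(y)),\qquad t\ge0.
\end{equation}
Put $z_t:=\phi(F_t(x))$, $\zeta_t:=\phi(F_t(y))$,
$\eta_t:=\phi(F_t(\rho(x,y)))$ and
$$\Theta_t:=\frac{\eta_t+\zeta_t}{z_t}-(1+\theta).$$
We have $\eta_t\ge z_t$ and $\zeta_t\ge\phi(cF_t(x))\ge cz_t$. Therefore
(\ref{flow}) is equivalent to $\Theta_t\ge0$, and $\Theta_0\ge0$.

Suppose that $\Theta_t<0$ at some time $t$. Then $\zeta_t<\theta z_t$, which
forces $z_t<\bar z$ by (\ref{theta}). Moreover,
$\eta_t-z_t<(\theta-c)z_t$. In particular, $\zeta_t$ and $\eta_t$ lie in
$[cz_t,2z_t]$. By (\ref{doub}) and (\ref{theta}),
\begin{align*}
\dot\Theta_t&=\frac{\eta_t}{z_t}\big(h_i(\eta_t)-h_i(z_t)\big)
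+\frac{\zeta_t}{z_t}\big(h_i(\zeta_t)-h_i(z_t)\big)\\
&\ge\mu_i(z_t)\,z_t\big[-2K(\theta-c)+c(1-\theta)\big]\ge0.
\end{align*}
A differentiable function that starts from a non-negative value, and has a
non-negative derivative wherever it is negative, never becomes negative. This
proves (\ref{flow}).
\end{proof}

\begin{lema}\label{small}
Let $v$ be a supersolution with $v\ge cv^*$, where $0<c<1$. Then
$\phi(v)\ge\theta\phi(v^*)$ for some $\theta\in(c,1)$.
\end{lema}

\begin{proof}
Take $\theta$ and $\rho$ from Lemma \ref{refl}, and put $w:=\rho(v^*,v)\in\F$.
Fix $(s,a)$. We have $Mv\ge cMv^*$. By (\ref{lin}) and the convexity of the
positive part, $Mw\ge\rho(Mv^*,Mv)$. Now (\ref{reflineq}) gives
$Hw\ge\rho(Hv^*,Hv)$. Since $Hv\le v(s)$, we obtain
$$\phi(Hw)\ge\phi(Hv^*)+\big[\theta\phi(Hv^*)-\phi(v(s))\big]_+.$$
The right side is a continuous increasing function of $Hv^*$, and
$\sup_aHv^*=v^*(s)$. Taking the supremum over $a$ yields $\T w\ge w$. By
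Theorem \ref{neg}(a), $w\le v^*$. Hence $[\theta\phi(v^*)-\phi(v)]_+=0$.
\end{proof}

\begin{lema}\label{prop}
Let $v$ be a supersolution with $v\ge cv^*$ and $\phi(v)\ge\theta\phi(v^*)$,
where $0<c<\theta<1$. Then $v\ge c'v^*$ for some $c'\in(c,1)$.
\end{lema}

\begin{proof}
Put $\psi_0(x):=\phi^{-1}(\theta\phi(x))$, so that $v\ge\psi_0(v^*)$, and let
$\theta':=(c+\theta)/2$. Since $\psi_0'(0)=\theta$, there is $x_0>0$ with
$\psi_0(x)\ge\theta'x$ on $[0,2x_0]$. The quantity $D/(x(x^p+D))$ is at most
$\min\{1/x,Dx^{-p-1}\}$, so it tends to $0$ as $D\downarrow0$, uniformly in
$x\ge x_0$. Choose $D_0>0$ with
$$\frac{(1-p)D}{x(x^p+D)}\le1-\theta'\qquad\text{for }x\ge x_0,\ 0<D\le D_0.$$
Then choose $c'\in(c,\theta']$ with $c'(1+D_0x_0^{-p})^{1/p}\le c$.

Let $0<D\le D_0$ and $\Psi_D:=\max\{\psi_0,\psi_{c',D}\}$. As
$\psi_{c',D}(x)\le c'x$, we have $\Psi_D=\psi_0$ on $[0,2x_0]$. So
$\Psi_D^\phi$ is linear on $[0,\phi(2x_0)]$. For $x\ge x_0$, the expression
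(\ref{curv}) for $\psi_{c',D}$ is at least $-(1-\theta')+1-c'\ge0$. Thus, on
$[\phi(x_0),1]$, the function $\Psi_D^\phi$ is the maximum of two convex
functions. The two intervals overlap, and so $\Psi_D^\phi$ is convex on
$[0,1]$.

Suppose that $v\ge\psi_{c',D}(v^*)$. Then $v\ge\Psi_D(v^*)$, and
(\ref{jensen}) gives $Mv\ge\psi_{c',D}(Mv^*)$ for every $(s,a)$. In other
words, $(Mv)^p\le(c')^p[(Mv^*)^p+D]$. Since $(c')^p>1$, it follows that
$$(Hv)^p\le(c')^p\big[(Hv^*)^p+\beta D\big],
\qquad\text{that is,}\qquad Hv\ge\psi_{c',\beta D}(Hv^*).$$
Taking the supremum over $a$, we get $v\ge\psi_{c',\beta D}(v^*)$.

The supposition is true for $D=D_0$. Indeed, $\psi_{c',D_0}\le\psi_0$ on
$[0,x_0]$, and for $x\ge x_0$ we have
$\psi_{c',D_0}(x)=c'x(1+D_0x^{-p})^{1/p}\le cx$. By induction,
$v\ge\psi_{c',\beta^nD_0}(v^*)$ for all $n$. Letting $n\to\infty$ gives
$v\ge c'v^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{neg}(b),(c)]
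Let $v_0\in\D(v^*)$. For some $c\in(0,c_0]$ we have
$v_0\ge\ell:=c\min\{v^*,X_0\}$, and $\ell\in\A$. By Lemma \ref{trunc},
$$\T^n\ell\ge c\min\{v^*,X_0+n\}\ge\ell.$$
Hence $\T^n\ell$ increases to a solution $v$ with $cv^*\le v\le v^*$. There is
a greatest $\bar c\in(0,1]$ with $v\ge\bar cv^*$. If $\bar c<1$, then Lemmas
\ref{small} and \ref{prop} produce a greater one. Thus $\bar c=1$, and
\begin{equation}\label{below}
\T^n\ell\uparrow v^*.
\end{equation}
If $v_0$ is a solution, then $v_0\ge\T^n\ell$ for all $n$. So $v_0\ge v^*$,
and equality holds by (a). Part (c) follows from (\ref{below}) and the
monotonicity of $\T$.
\end{proof}

\subsection{Appendix C}

In this part $0<p<1$ and $\delta:=\beta^{1/p}$. Conditions (G) and (I) are in
force, so $\alpha\delta<1$. We often use the inequality $(x+y)^p\le x^p+y^p$.
The next lemma replaces the integral in $M$ by a single successor state, at a
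cost that is an absolute constant.

\begin{lema}\label{succ}
Let $v\le w$ be finite functions in $\F$, let $(s,a)\in\K$, and put $t:=\ln3$.
There is $s'\in S$ with
\begin{align}
w(s')^p-v(s')^p&\ge(Mw)^p-(Mv)^p-2t^p,\label{s1}\\
v(s')+g(\omega(s'))&\le Mv+\alpha g(\omega(s))+b+t.\label{s2}
\end{align}
\end{lema}

\begin{proof}
The numbers $m:=Mv$ and $m':=Mw$ are finite, and $m\le m'$. Let
$h:=g(\omega(\cdot))-\alpha g(\omega(s))-b$, and consider the probability
measure $dQ:=e^{m-v}dq$. Each of the functions
$$e^{(m'-m)-(w-v)},\qquad e^{v-m},\qquad e^{v-m+h}$$
has $Q$-integral at most $1$; for the last one this is (G). So there is a
point $s'$ at which their sum is at most $3$. The third function gives
(\ref{s2}). With $x:=v(s')$, the first two give
$$w(s')+t\ge x+m'-m,\qquad x\le m+t.$$
The map $y\mapsto(y+m'-m)^p-y^p$ is non-increasing. Therefore
\begin{align*}
w(s')^p-x^p&\ge(x+m'-m)^p-x^p-t^p\\
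&\ge(m'+t)^p-(m+t)^p-t^p\ge(m')^p-m^p-2t^p.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{pos}]
Fix any $C\ge1$ with $1-\beta+\beta\alpha^pC^p\le C^p$; all large $C$ have
this property. Since $M(C\omega)\le C\alpha\omega$, we have
$\T(C\omega)\le C\omega$. Put
$$\vl_n:=\T^n0,\qquad\vu_n:=\T^n(C\omega),\qquad d_n:=\vu_n^p-\vl_n^p.$$
The sequence $(\vl_n)$ increases to a solution $v^*\in\A$, the sequence
$(\vu_n)$ decreases, and $\vl_n\le v^*\le\vu_n\le C\omega$. Every solution
below $C\omega$ lies between $\vl_n$ and $\vu_n$, and so does $\T^nv_0$ if
$v_0\in\A$ and $v_0\le C\omega$. Hence it suffices to prove that
$$D:=\sup_{L>\inf\omega}\ \lim_{n\to\infty}\ \sup_{\{\omega\le L\}}d_n$$
equals $0$.

\underline{Step 1: $D$ is finite.} Let $s\in S$ and $n\ge1$. Choose
$a\in A(s)$ with $(H\vu_{n-1})^p\ge\vu_n(s)^p-1$. Then choose $s'$ by Lemma
\ref{succ}, with $v=\vl_{n-1}$ and $w=\vu_{n-1}$. We have
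$\vl_n(s)\ge H\vl_{n-1}\ge\delta M\vl_{n-1}$ and $1+2t^p<4$. So (\ref{s1}) and
(\ref{s2}) yield
\begin{align}
d_n(s)&\le\beta d_{n-1}(s')+4,\label{p1}\\
\delta\big[\vl_{n-1}(s')+g(\omega(s'))\big]
&\le\vl_n(s)+\alpha\delta g(\omega(s))+b+t.\label{p2}
\end{align}
Let $\omega(s_0)\le L$ and $N\ge1$. Repeating this choice with
$n=N,N-1,\dots,1$ gives states $s_1,\dots,s_N$. Multiply (\ref{p2}) for the
pair $(s_k,s_{k+1})$ by $\delta^k$ and sum over $k=0,\dots,N-1$. The terms
with $\vl$ telescope, and we obtain
\begin{equation}\label{budget}
(1-\alpha\delta)\sum_{k=1}^N\delta^kg(\omega(s_k))
\le CL+g(L)+\frac{b+t}{1-\delta}.
\end{equation}
Suppose that $d_N(s_0)\ge D_1:=1+4/(1-\beta)$. Iterating (\ref{p1}) gives
$d_{N-k}(s_k)\ge\beta^{-k}$ for $k\le N$. Hence
$C\omega(s_k)\ge\vu_{N-k}(s_k)\ge\delta^{-k}$. By (\ref{budget}), the sum
$\sum_{k=1}^N\delta^kg(\delta^{-k}/C)$ is then bounded by a constant that does
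not depend on $N$ or $s_0$. On the other hand,
$$\int_{\delta^{1-k}/C}^{\delta^{-k}/C}\frac{g(x)}{x^2}\,dx
\le C\delta^{k-1}g(\delta^{-k}/C),$$
so the series diverges by (I). Thus, for large $N$, we have $d_N<D_1$ on all
of $\{\omega\le L\}$. This shows that $D\le D_1$.

\underline{Step 2: $D\le\beta D$.} Fix $L$ and $\varepsilon>0$. By (I), $g$ is
unbounded. By (G) and Markov's inequality, there is $L'\ge L$ such that
$$q(\{\omega>L'\}|s,a)\le\varepsilon^{1/p}e^{-C\alpha L}
\qquad\text{whenever }\omega(s)\le L,\ a\in A(s).$$
Put $w_n:=(\vl_n^p+D+\varepsilon)^{1/p}$. For large $n$ we have $\vu_n\le w_n$
on $\{\omega\le L'\}$. For such $n$ and for $(s,a)$ as above, using
$M\vu_n\le C\alpha L$, we get
$$e^{-Mw_n}\le e^{-M\vu_n}+\varepsilon^{1/p}e^{-C\alpha L}
\le(1+\varepsilon^{1/p})\,e^{-M\vu_n}.$$
Hence $M\vu_n\le Mw_n+\varepsilon^{1/p}$. Lemma \ref{contr} now gives
$$(M\vu_n)^p\le(Mw_n)^p+\varepsilon\le(M\vl_n)^p+D+2\varepsilon.$$
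Consequently $d_{n+1}\le\beta(D+2\varepsilon)$ on $\{\omega\le L\}$. As $L$
and $\varepsilon$ were arbitrary, $D\le\beta D$. By Step 1, $D=0$.
\end{proof}

\subsection{Appendix D}

\begin{proof}[Proof of Theorem \ref{koopthm}]
Write $U:=U(f)$.

\underline{Case $p<0$.} Consider the model in which $f(s)$ is the only action
in state $s$. Its greatest solution is $\lim_n\T_f^n\oo=U$. The argument
leading to (\ref{below}) gives $\ell\le v_0$ with $\T_f^n\ell\uparrow U$. It
remains to note that $\T_f^n\ell\le\T_f^nv_0\le\T_f^n\oo$.

\underline{Case $p>0$.} We use a concavity argument of the kind known from
additive models \cite{whi,yb}. Since $\T_f^nv_0\ge\T_f^n0\uparrow U$, we only
need an upper bound in the states where $U$ is finite. Choose $C>1$ with
$v_0^p\le(CU)^p+C^p$. By Lemma \ref{contr},
$$(\T_f^nv_0)^p\le\big(\T_f^n(CU)\big)^p+\beta^nC^p.$$
The maps $M$ and $W(x,\cdot)$ are concave and monotone, and therefore so is
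$\T_f^n$. Hence
$$U=\T_f^nU\ge C^{-1}\T_f^n(CU)+(1-C^{-1})\T_f^n0.$$
Where $U$ is finite, this gives $\T_f^n(CU)\le CU-(C-1)\T_f^n0$, and the right
side tends to $U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{opt}]
Under (U), let $v:S\to[0,\infty]$ be upper semicontinuous. Then $\phi(v)$ is
bounded and upper semicontinuous, so $M(v)$ is upper semicontinuous on $\K$ by
(\ref{lin}) and \cite[Proposition 7.31]{bs}. The same is then true of
$H(\cdot,\cdot,v)$. Under (S), if $v$ is Borel, then $H(\cdot,\cdot,v)$ is
Borel and upper semicontinuous in $a$. In both cases Lemma \ref{sel} applies
to $\phi(H(\cdot,\cdot,v))$. Hence $\T$ preserves upper semicontinuity under
(U) and Borel measurability under (S). In the same way, it preserves
continuity under (C).

(a) Let $w_0:=\oo$ if $p<0$, and let $w_0:=C\omega$ as in Appendix C if $p>0$.
The functions $\T^nw_0$ decrease to a function $w\ge v^*$, which is upper
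semicontinuous under (U) and Borel under (S). By Lemma \ref{sel}(c), $w=\T w$.
Theorem \ref{neg}(a) or Theorem \ref{pos} gives $w=v^*$. For $p<0$, the
convergence of $\T^nv_0$ follows from Theorem \ref{neg}(c) and the bound
$\T^nv_0\le\T^n\oo$.

(b) The selector $f^*$ exists by Lemma \ref{sel}(a). By induction,
$U_n(\pi)\le\T^n\oo$ for every policy $\pi$. For both signs of $p$ we have
$\T^n\oo\to v^*$, so $U(\pi)\le v^*$. If $p<0$, then
$v^*=\T_{f^*}^nv^*\le\T_{f^*}^n\oo\to U(f^*)$. If $p>0$, then the model with
the single action $f^*(s)$ satisfies (G) and (I). Both $v^*$ and $U(f^*)$ are
solutions of this model in $\F_\omega$, so they coincide by Theorem \ref{pos}.

(c) Put $\ell:=0$ if $p>0$, and $\ell:=c\min\{\widehat u,1\}$ if $p<0$. In the
second case $\ell\in\D(v^*)$, as in the proof of Corollary \ref{cneg}. The
functions $\T^n\ell$ are continuous, lie below $v^*$ and converge to $v^*$.
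Thus $v^*=\sup_n\T^n\ell$ is lower semicontinuous. Together with (a), this
proves continuity.
\end{proof}

\begin{thebibliography}{99}
\bibitem{bj} N. B\"auerle, A. Ja\'skiewicz, Stochastic optimal growth model
with risk sensitive preferences, J. Econom. Theory 173 (2018) 181--200.
\bibitem{bs} D.P. Bertsekas, S.E. Shreve, Stochastic Optimal Control: The
Discrete Time Case, Academic Press, 1978.
\bibitem{bvv} G. Bloise, C. Le Van, Y. Vailakis, Do not blame Bellman: it is
Koopmans' fault, Econometrica 92 (2024) 111--140.
\bibitem{bp} L.D. Brown, R. Purves, Measurable selections of extrema, Ann.
Statist. 1 (1973) 902--912.
\bibitem{chris} T.M. Christensen, Existence and uniqueness of recursive
utilities without boundedness, J. Econom. Theory 200 (2022) 105413.
\bibitem{dmps} L. Dubins, A. Maitra, R. Purves, W. Sudderth, Measurable,
nonleavable gambling problems, Israel J. Math. 67 (1989) 257--271.
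\bibitem{ez} L.G. Epstein, S.E. Zin, Substitution, risk aversion, and the
temporal behavior of consumption and asset returns: a theoretical framework,
Econometrica 57 (1989) 937--969.
\bibitem{hsar} L.P. Hansen, T.J. Sargent, Discounted linear exponential
quadratic Gaussian control, IEEE Trans. Automat. Control 40 (1995) 968--971.
\bibitem{hl} O. Hern\'andez-Lerma, J.B. Lasserre, Discrete-Time Markov Control
Processes: Basic Optimality Criteria, Springer, 1996.
\bibitem{jn24} A. Ja\'skiewicz, A.S. Nowak, Stochastic dynamic programming
under recursive Epstein--Zin preferences, preprint, 2024.
\bibitem{jn26} A. Ja\'skiewicz, A.S. Nowak, On the Bellman equation in
recursive stochastic dynamic programming with the CES aggregator,
arXiv:2607.23475, 2026.
\bibitem{koop} T.C. Koopmans, Stationary ordinal utility and impatience,
Econometrica 28 (1960) 287--309.
\bibitem{kp} D.M. Kreps, E.L. Porteus, Temporal resolution of uncertainty and
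dynamic choice theory, Econometrica 46 (1978) 185--200.
\bibitem{mst} Q. Ma, J. Stachurski, A.A. Toda, Unbounded dynamic programming
via the Q-transform, J. Math. Econom. 100 (2022) 102652.
\bibitem{msw} Q. Ma, J. Stachurski, B. Wu, Risk sensitivity and stationary
equilibrium in incomplete markets, arXiv:2610.30956, 2026.
\bibitem{mm10} M. Marinacci, L. Montrucchio, Unique solutions for stochastic
recursive utilities, J. Econom. Theory 145 (2010) 1776--1804.
\bibitem{mm19} M. Marinacci, L. Montrucchio, Unique Tarski fixed points, Math.
Oper. Res. 44 (2019) 1174--1191.
\bibitem{ms} L. Montrucchio, L. Stanca, Uniqueness of recursive utility with
unbounded consumption and non-expected utility, arXiv:2610.03157, 2026.
\bibitem{mos} Y.N. Moschovakis, Descriptive Set Theory, North-Holland, 1980.
\bibitem{rs} G. Ren, J. Stachurski, Dynamic programming with recursive
preferences: optimality and applications, arXiv:1812.05748.
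\bibitem{schal} M. Sch\"al, Conditions for optimality in dynamic programming
and for the limit of $n$-stage optimal policies to be optimal, Z. Wahrsch.
Verw. Gebiete 32 (1975) 179--196.
\bibitem{weil} P. Weil, Precautionary savings and the permanent income
hypothesis, Rev. Econom. Stud. 60 (1993) 367--383.
\bibitem{wes} J. Wessels, Markov programming by successive approximations with
respect to weighted supremum norms, J. Math. Anal. Appl. 58 (1977) 326--335.
\bibitem{whi} P. Whittle, A simple condition for regularity in negative
programming, J. Appl. Probab. 16 (1979) 305--318.
\bibitem{yb} H. Yu, D.P. Bertsekas, A mixed value and policy iteration method
for stochastic control with universally measurable policies, Math. Oper. Res.
40 (2015) 926--968.
\end{thebibliography}
\end{document}
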